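# LOCAL GEOMETRY ALONE MAKES ONLINE LEARNING POSSIBLE, BUT NOT EASY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many online problems, every mixed strategy can be replaced by one supported on a *cell* of at most $V$ actions without increasing any loss. If the relevant cell is announced, multiplicative weights has regret $O(\sqrt{T\log V})$ over $T$ rounds. We determine what the cell size guarantees when nothing is announced and the numbers of actions, cells, and losses are arbitrary. We prove that regret $O(VT^{1-1/(2V)}\log T)$ is always achievable against the globally best action. We also construct problems on which every learner has regret at least $V^{-C}T^{1-C(\log V)/V}$, for an absolute constant $C$. The minimax exponent is therefore $1-\widetilde\Theta(1/V)$, and reaching inverse-polynomial average regret can take exponentially many rounds in $V$. Both bounds extend to comparators that change between epochs. The upper bound shows that a deep mistake tree would violate a Helly theorem implied by the small cells. The lower bound hides a long binary string in a problem whose undominated strategies are all sparse. When the same losses arrive in random order, the minimax regret falls to $\widetilde\Theta(\sqrt{VT})$.

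## 1 INTRODUCTION

Standard regret bounds pay for a global quantity, such as the logarithm of the number of actions or the dimension of a convex relaxation (Cesa-Bianchi & Lugosi, 2006). Many problems also have a local structure: any distribution over actions can be moved onto a small set of actions, a cell, and no loss increases.

Submodular losses are the familiar case. Uncrossing moves a distribution on subsets of $[n]$ onto a chain of at most $n+1$ sets (Lovász, 1983). The same argument works on every finite lattice, although a lattice with short chains can have arbitrarily many elements.

Anonymous (2027) asks when the complexity of a cell can replace global geometry in a regret bound. That paper obtains regret $O(\sqrt{ET\log V})$ over $E$ epochs when an oracle supplies each epoch's cell. Its oracle-free variant competes only with the cells that it selects itself. We remove the oracle and leave the comparator unrestricted: *What regret does the size of the cells guarantee by itself?*

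It is not evident that the cell size guarantees anything. The relaxation can have arbitrary dimension, and arbitrarily many cells can meet at one action. Let $\mathcal R(V,T,E)$ be the largest minimax regret among problems with losses in $[0,1]$ and cells of size at most $V$. Our main result is that, for all sufficiently large $V$ and all $1\le E\le T$,

$$V^{-C}\Big(\frac ET\Big)^{C(\log V)/V}\ \le\ \frac{\mathcal R(V,T,E)}{T}\ \le\ 7V\Big(\frac{E\log(T+1)}{T}\Big)^{1/(2V)}. \tag{1}$$

The upper bound holds for every $V\ge2$. Small cells thus always permit learning, at a rate that involves no global parameter. However, no bound of the form $c(V)\,T^{\gamma}$ holds with a fixed $\gamma<1$, whatever the function $c$. The table compares three access models for one epoch.

| Access model | Regret | Source |
|---|---|---|
| Cell containing the best action is supplied | $O(\sqrt{T\log V})$ | Anonymous (2027) |
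| No cell supplied, random order | $\widetilde\Theta(\sqrt{VT})$ for $T\ge V$ | Theorem 6.1 |
| No cell supplied, adversarial order | $T^{1-\widetilde\Theta(1/V)}$, up to $\mathrm{poly}(V)$ factors | Theorems 4.1 and 5.1 |

**Relation to online learning frameworks.** Mistake trees characterize online learnability (Littlestone, 1988; Ben-David et al., 2009), including for general bounded losses (Raman et al., 2023). We use their reduction from regret to tree depth. Eppstein & Löffler (2011) showed that, in a polyhedron with low-dimensional bounded faces, a few constraints determine each vertex. Our Helly lemma is a convex analogue of that fact. The new steps are the bound on tree depth in terms of cell size and the construction that nearly attains it. Appendix E discusses further connections.

## 2 BACKGROUND

**Mixed strategies and domination.** A problem consists of a finite action set $\mathcal A$ and a nonempty loss class $\mathcal F\subseteq[0,1]^{\mathcal A}$. Let $\Delta$ be the simplex of distributions on $\mathcal A$, and write $f(x)=\sum_a x_af(a)$. We say that $y$ *dominates* $x$ if $f(y)\le f(x)$ for all $f\in\mathcal F$. Logarithms are natural unless a base is shown.

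**Monotone convex functions.** Let $\mathcal C$ be the set of Lipschitz convex functions $g:\Delta\to\mathbb R$ such that $g(y)\le g(x)$ whenever $y$ dominates $x$. It contains the constants, the losses, and the squares of the losses. It is closed under sums, positive multiples, and finite maxima.

**Two standard bounds.** Multiplicative weights (MW) over $m$ experts, with linear losses in $[0,1]$, has regret at most $\sqrt{(T/2)\log m}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The mean of $s$ samples drawn without replacement from a finite population in $[0,1]$ is sub-Gaussian about the population mean, with variance proxy $1/(4s)$ (Hoeffding, 1963). Hence the largest of $m$ such absolute deviations has expectation at most $\sqrt{\log(2m)/(2s)}$.

## 3 PROBLEM SETUP

**Online protocol and feedback.** The learner knows $\mathcal A$, $\mathcal F$, $T$, and $E$. In round $t$ it chooses $x_t\in\Delta$, then observes $f_t\in\mathcal F$ and pays $f_t(x_t)$. It receives no other information.

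**Epochwise regret.** We measure

$$\mathrm{Reg}_T^E=\sum_{t=1}^Tf_t(x_t)-\min_{I_1,\dots,I_E}\ \sum_{j=1}^E\ \min_{u\in\mathcal A}\sum_{t\in I_j}f_t(u), \tag{2}$$

where $I_1,\dots,I_E$ range over partitions of $[T]$ into intervals. For $E=1$ this is ordinary external regret. Fixing the partition, or confining each comparator to a declared cell, can only decrease (2).

**Assumption 3.1 (Cells of size $V$).** Every $x\in\Delta$ is dominated by a distribution supported on at most $V$ actions, where $V\ge2$.

**Problem studied.** We define $\mathcal R(V,T,E)$ as the supremum of the minimax value of (2) over all problems satisfying Assumption 3.1. The assumption arises in several ways.

**Proposition 3.2 (Sources of small cells).** *Assumption 3.1 holds in each of the following cases.*

*(a) A convex set is a finite union of polytopes with at most $V$ vertices each, and $\mathcal A$ consists of these vertices. The losses are convex on the set and affine on each polytope.*

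*(b) $\mathcal A$ is a lattice whose chains have at most $V$ elements, and the losses are submodular.*

*(c) $\mathcal F$ is finite, and every combination $\sum_{f\in\mathcal F}w_ff$ with all $w_f>0$ has at most $V$ minimizers in $\mathcal A$.*

*(d) $\mathcal F$ is finite, and for every $c\in\mathbb R^{\mathcal F}$ the matrix game $\min_x\max_f(f(x)-c_f)$ has an optimal $x$ supported on at most $V$ actions.*

Appendix A.1 gives the proof. In case (a), the convex set itself has dimension below $V$, so continuous exponential weights already gives $O(\sqrt{VT\log T})$ regret (Bubeck, 2011). The other cases put no bound on the dimension of the relaxation.

## 4 ORACLE-FREE EPOCHWISE UPPER BOUNDS

We first state the guarantee. We then derive a Helly property from Assumption 3.1, use it to bound the depth of mistake trees, and turn the depth bound into a learner.

### 4.1 Oracle-free guarantee

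**Theorem 4.1 (Cell size alone bounds regret).** *Under Assumption 3.1, for all $1\le E\le T$ there is a deterministic learner such that every loss sequence satisfies*

$$\frac{\mathrm{Reg}_T^E}{T}\le7V\Big(\frac{E\log(T+1)}{T}\Big)^{1/(2V)}.$$

The proof, in Appendix B.2, combines Theorem 4.4 and Lemma 4.5 below with MW.

### 4.2 Helly property

**Lemma 4.2 (Helly property).** *Let $\mathcal G\subseteq\mathcal C$. Under Assumption 3.1, if the sets $\{x\in\Delta:g(x)\le0\}$ for $g\in\mathcal G$ have empty intersection, then some subfamily of at most $V$ of them has empty intersection.*

Appendix A.2 gives the proof. The upper bounds use Assumption 3.1 only through this lemma.

### 4.3 Depth of mistake trees

**Definition 4.3 (States and trees).** Fix $\varepsilon\in(0,1]$. A *state* is a function $G\in\mathcal C$ with $0\le G\le1$ that vanishes somewhere. An *$\varepsilon$-tree* is a finite rooted tree with all leaves at the same depth and at most $V$ children per node. Each node $\nu$ carries a state $G_\nu$, and each internal node satisfies

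$$G_{\nu'}\ge G_\nu\ \text{ for every child }\nu',\qquad H_\nu:=\max_{\nu'\text{ child of }\nu}G_{\nu'}>\varepsilon\ \text{ on all of }\Delta.$$

A state records how far a strategy falls short of what is known about the comparator. At an internal node, every strategy falls short by more than $\varepsilon$ in some consistent continuation.

**Theorem 4.4 (Depth bound).** *Under Assumption 3.1, every $\varepsilon$-tree has depth at most $(6V/\varepsilon)^{2V-2}-1$.*

The proof, in Appendix B.1, walks down the tree while building a convex program. Each branching supplies an objective term and a constraint that raises the optimal value. The walk then continues until that value has nearly stopped changing. Later objective terms get smaller weights, and later constraints get more slack, so every earlier constraint remains indispensable. A deep tree yields $V$ indispensable constraints, which Lemma 4.2 forbids.

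### 4.4 The learner

Let $\mathrm{rk}(G)$ be the largest depth of an $\varepsilon$-tree whose root carries $G$.

**Lemma 4.5 (Mistakes lower the rank).** *For every state $G$ there is $x(G)\in\Delta$ with the following property. Every state $G'\ge G$ with $G'(x(G))>\varepsilon$ satisfies $\mathrm{rk}(G')<\mathrm{rk}(G)$.*

*Proof.* Consider the sets $\{G'\le\varepsilon\}$ for all states $G'\ge G$ with $\mathrm{rk}(G')\ge\mathrm{rk}(G)$. Any common point serves as $x(G)$. If there is none, Lemma 4.2 gives at most $V$ such states whose maximum exceeds $\varepsilon$ everywhere. Truncate their trees to depth $\mathrm{rk}(G)$ and attach them below a root carrying $G$. This is an $\varepsilon$-tree of depth $\mathrm{rk}(G)+1$, a contradiction. □

The comparator's losses are unknown, so the learner aggregates experts that guess them, as in Raman et al. (2023). An *instruction list* assigns at most one instruction to each round. An instruction is either "reset" or "cut at $c$," where $c\in\{0,1/T,\dots,1\}$.

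**Algorithm 1** Expert for an instruction list

1. Set $G\leftarrow0$.
2. For $t=1,\dots,T$:
   - Play $x(G)$ and observe $f_t$.
   - On "reset," set $G\leftarrow0$.
   - On "cut at $c$," set $G\leftarrow\max\{G,f_t-c\}$, provided that this function vanishes somewhere.

The learner runs MW over the experts whose lists have at most $E(6V/\varepsilon)^{2V-2}$ instructions.

## 5 LOWER BOUNDS AND THE PRICE OF IDENTIFYING THE CELL

The exponent in Theorem 4.1 tends to one as the cells grow. We show that this is unavoidable and that the rate at which it happens is correct up to a factor $O(\log V)$.

**Theorem 5.1 (Near-matching lower bound).** *There is an absolute constant $C$ such that the following holds for all $V\ge8000$ and $1\le E\le T$. For some problem satisfying Assumption 3.1 and some oblivious distribution over loss sequences, every possibly randomized learner has*

$$\frac{\mathbb E\,\mathrm{Reg}_T^E}{T}\ge V^{-C}\Big(\frac ET\Big)^{C(\log V)/V}.$$

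*This holds even when the epoch boundaries are supplied and one action has zero loss throughout each epoch.*

### 5.1 A guessing game with small cells

Fix an integer $k\ge2$ and a power of two $N\ge8$. Set

$$J=N^k,\qquad\alpha=1/k,\qquad\beta=\lceil\log_2k\rceil+9,\qquad Q=5kN(5N^2)^\beta.$$

The actions are the binary strings of length at most $J$. Each is a guess at a prefix of a hidden string.

**Cost of stopping early.** For $1\le t<J$, let $w(t)$ be the largest power of two dividing $t$. Let the *unit* $U(t)$ be the largest power of $N$ dividing $t$. Define

$$e(t)=\Big(\Big\lfloor\frac{t}{NU(t)}\Big\rfloor+2\Big)NU(t),\qquad W(t,j)=w(t)+\frac{(j-t)^2}{w(t)}.$$

A correct guess of length $t$, tested on a prefix of length $j$, costs

$$P(t,j)=\begin{cases}0,&j\le t,\\ \big(W(t,j)/U(t)\big)^\beta,&t<j\le e(t),\\ Q,&j>e(t).\end{cases}$$

Also set $P(0,j)=Q$ for $j\ge1$. The definitions give

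$$U(t)\le w(t)<NU(t),\qquad t+NU(t)<e(t)\le t+2NU(t). \tag{3}$$

Hence the middle case lies in $[1,(5N^2)^\beta]$, and $1\le P(t,j)\le Q$ whenever $t<j$.

**Losses.** Write $\mu\preceq\nu$ if $\mu$ is a prefix of $\nu$, and write $\mu\wedge\nu$ for the longest common prefix. For each string $\mu$ of length at most $J$, define

$$\ell_\mu(\nu)=\begin{cases}0,&\mu\preceq\nu,\\ P(|\nu|,|\mu|),&\nu\prec\mu,\\ 3Q\,(|\nu|-|\mu\wedge\nu|)^\alpha,&\mu\text{ and }\nu\text{ are incomparable.}\end{cases} \tag{4}$$

All values are at most $B:=3QJ^\alpha=3k(5N^2)^{\beta+1}$. Let $\mathcal F$ consist of the functions $\ell_\mu/B$.

**Proposition 5.2 (Cell size is independent of $N$).** *This problem satisfies Assumption 3.1 with $V=4000k$.*

Appendix C gives the proof. An even mixture of two conflicting guesses is beaten by their common prefix. A suitable mixture of two nested guesses is usually beaten by a guess of intermediate length. The function $P$ is chosen so that only a bounded number of lengths of each unit can avoid both replacements.

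*Proof of Theorem 5.1.* Take $k=\lfloor V/4000\rfloor$. Let $N$ be the least power of two that is at least $\max\{8,(T/E)^{1/k}\}$. Then $J\ge\lceil T/E\rceil$ and $N\le8(T/E)^{1/k}$.

Split the horizon into $E$ epochs of length at most $J$. For each epoch, draw an independent uniform string of length $J$. In the $j$th round of the epoch, present $\ell_\mu/B$, where $\mu$ is the length-$j$ prefix of that string. The string itself has zero loss throughout its epoch.

Given the past, the last bit of $\mu$ is uniform. No action extends both possibilities, and every nonzero value in (4) is at least one. The learner therefore pays at least $1/(2B)$ per round in expectation. Finally,

$$2B\le6k\cdot320^{\beta+1}(T/E)^{2(\beta+1)/k}.$$

The bounds $\beta+1\le\log_2k+11$ and $V/8000\le k\le V$ give the claim. □

### 5.2 Exponentially many rounds

**Corollary 5.3.** *Let $E=1$. Under Assumption 3.1, average regret at most $\varepsilon$ is achievable whenever $T\ge(7V/\varepsilon)^{4V}$. For $V\ge8000$, we have $\mathcal R(V,T,1)/T\ge V^{-2C}$ for every $T\le2^V$.*

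*Proof.* Apply Theorem 4.1 with $\log(T+1)\le\sqrt T$. Apply Theorem 5.1 with $T^{(\log V)/V}\le V$. □

## 6 RANDOM-ORDER LOSSES

Suppose that an adversary fixes a multiset of $T$ losses, which then arrive in uniformly random order. The exponential dependence on $V$ disappears.

**Theorem 6.1 (Random order restores the square-root rate).** *Under Assumption 3.1, some learner has $\mathbb E\,\mathrm{Reg}_T^1\le2+6\sqrt{VT\log(T+1)}$ for every multiset. For $T\ge V$, there is a problem satisfying the assumption on which every learner has expected regret at least $\frac14\sqrt{(V-1)T}$ for some multiset.*

Appendix D proves this by sample compression. The upper bound applies in particular to the problems of Section 5, so their difficulty comes from the order of the losses.

## 7 CONCLUSION

We showed that bounded cell size implies sublinear regret against unrestricted comparators, with no oracle and no dependence on global geometry. The minimax exponent is $1-\widetilde\Theta(1/V)$. Supplying the cell or randomizing the order restores a square-root rate. It remains open to remove the factor $\log V$ between the exponents in (1), and to obtain the upper bound with an efficient learner.

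# APPENDIX

## A STRUCTURAL FOUNDATIONS

### A.1 Proof of Proposition 3.2

Fix $x\in\Delta$.

**Part (a).** The barycenter of $x$ lies in one of the polytopes. Write it as a mixture $y$ of that polytope's vertices. By affinity, $f(y)$ equals the loss at the barycenter, which is at most $f(x)$ by convexity.

**Part (b).** Let $h(a)$ be the length of the longest chain ending at $a$. Among distributions that dominate $x$, choose $y$ to maximize $\sum_ay_a2^{-h(a)}$. Suppose its support contains incomparable elements $a,b$. Move equal small masses from them to $a\wedge b$ and $a\vee b$. By submodularity, no loss increases. The maximized quantity strictly increases, because $2^{-h(a\wedge b)}\ge2^{-h(a)}+2^{-h(b)}$. Hence the support is a chain.

**Part (c).** Minimize $\sum_ff(y)$ over $y\in\Delta$ subject to $f(y)\le f(x)$ for all $f$. By linear programming duality, there are multipliers $m_f\ge0$ such that the solution minimizes $\sum_f(1+m_f)f$ over all of $\Delta$. Its support consists of minimizing actions, so it has size at most $V$.

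**Part (d).** Take $c_f=f(x)$. The game has value at most zero, so every optimal strategy dominates $x$. □

### A.2 Proof of Lemma 4.2

By compactness, some finite subfamily has empty intersection. Choose an inclusion-minimal one, given by $g_0,\dots,g_n$. We must show $n\le V-1$, and may assume $n\ge1$.

Set $3\eta=\min_x\max_ig_i(x)>0$. By minimality, for each $j$ there is a point $x_j$ with $g_i(x_j)\le0$ for all $i\ne j$.

Fix $z\in[-\eta,\eta]^n$ and put $z_0=0$. The function $\max_i(g_i-z_i)$ belongs to $\mathcal C$ and has minimum $m\ge2\eta$. By Assumption 3.1, it has a minimizer $y$ supported on at most $V$ actions.

We claim that $g_j(y)-z_j=m$ for every $j$. Otherwise, move $y$ slightly toward $x_j$. The $j$th term stays below $m$ by continuity. Every other term becomes smaller than $m$ by convexity, since $g_i(x_j)-z_i\le\eta<m$. This contradicts the definition of $m$.

Thus $g_i(y)-g_0(y)=z_i$ for $1\le i\le n$. The distributions with support size at most $V$ form a finite union of simplices of dimension at most $V-1$. Their image under the Lipschitz map $(g_i-g_0)_{i=1}^n$ contains $[-\eta,\eta]^n$. Lipschitz maps do not increase Hausdorff dimension, so $n\le V-1$. □

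## B PROOFS: UPPER BOUND

### B.1 Proof of Theorem 4.4

Throughout, let $\rho=\varepsilon/(2V)$.

**Lemma B.1 (Some branch is costly).** *Let $\nu$ be an internal node of an $\varepsilon$-tree. Let $K\subseteq\Delta$ be nonempty, compact, and convex, and let $R\in\mathcal C$ and $\lambda>0$. Put $m=\min_K(R+\lambda H_\nu)$. Then some child $\nu'$ satisfies*

$$x\in K,\ \ G_{\nu'}(x)\le\varepsilon/2\quad\Longrightarrow\quad(R+\lambda H_\nu)(x)\ge m+\lambda\rho.$$

*Proof.* Let $G_1,\dots,G_r$ be the children's states, where $r\le V$. If the claim fails, then for each $i$ there is $x_i\in K$ with $G_i(x_i)\le\varepsilon/2$ and $(R+\lambda H_\nu)(x_i)<m+\lambda\rho$.

The function $R+\lambda G_i$ is below $m+\lambda\rho$ at all of $x_1,\dots,x_r$. At $x_i$ it is below $m+\lambda\rho-\lambda\varepsilon/2$, because $H_\nu(x_i)>\varepsilon$. At the average $\bar x\in K$ of these points, convexity gives

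$$(R+\lambda G_i)(\bar x)<m+\lambda\rho-\frac{\lambda\varepsilon}{2r}\le m.$$

This holds for every $i$, so $(R+\lambda H_\nu)(\bar x)<m$, a contradiction. □

*Proof of Theorem 4.4.* **Parameters.** Set

$$\lambda_i=(\rho^2/4)^{i-1},\qquad L=\lceil8/\rho^2\rceil+1\le(6V/\varepsilon)^2.$$

Let $D_i=L^{V-1-i}$ for $0\le i<V$, and let $D_V=0$. Trees can be truncated, so it suffices to rule out an $\varepsilon$-tree $\mathcal T_0$ of depth $D_0$. Suppose one exists, with root $\nu_0$. Put $K_0=\Delta$, $R_0=0$, and $v_0=0$.

**Nested programs.** For $i=1,\dots,V$ we choose a node $\nu_i$ of $\mathcal T_{i-1}$. The tree $\mathcal T_i$ consists of $\nu_i$ and its descendants at most $D_i$ levels below it, and will be contained in $\mathcal T_{i-1}$. Define

$$R_i=R_{i-1}+\lambda_iH_{\nu_{i-1}},\qquad\Psi_i(\nu)=\min\{R_i(x):x\in K_{i-1},\ G_\nu(x)\le i\rho\}\quad(\nu\in\mathcal T_{i-1}),$$

$$K_i=K_{i-1}\cap\{G_{\nu_i}\le i\rho\},\qquad v_i=\Psi_i(\nu_i)=\min_{K_i}R_i.$$

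These programs are feasible, because a zero of $G_\nu$ is a zero of every ancestor's state. We will choose $\nu_i$ so that

$$\min_{K_{i-1}}R_i\le v_i-\rho\lambda_i, \tag{5}$$

$$\Psi_i(\nu)\le v_i+\lambda_{i+1}\quad\text{for all }\nu\in\mathcal T_i. \tag{6}$$

**Range of the optimal value.** Assume that the first $i-1$ steps are complete. We claim that

$$v_{i-1}\le\Psi_i(\nu)\le v_{i-1}+2\lambda_i\quad\text{for all }\nu\in\mathcal T_{i-1}. \tag{7}$$

The lower bound follows from $R_i\ge R_{i-1}$. For $i=1$, the upper bound follows from $R_1\le1$.

For $i>1$, let $x$ attain $\Psi_{i-1}(\nu)$. It satisfies $G_{\nu_{i-1}}(x)\le G_\nu(x)\le(i-1)\rho$. Hence it lies in $K_{i-1}$ and is feasible for $\Psi_i(\nu)$. By (6) at step $i-1$, we have $R_i(x)\le R_{i-1}(x)+\lambda_i\le v_{i-1}+2\lambda_i$.

**Choice of $\nu_i$.** Apply Lemma B.1 to $\nu_{i-1}$, $K_{i-1}$, $R_{i-1}$, and $\lambda_i$, and start at the child that it provides. Look at the descendants at most $D_i$ levels below the current node. If $\Psi_i$ at one of them exceeds its current value by more than $\lambda_{i+1}$, move there and repeat. Otherwise, stop and call the current node $\nu_i$.

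By (7), there are fewer than $2\lambda_i/\lambda_{i+1}=8/\rho^2$ moves, hence at most $L-2$. Every inspected node is therefore at most $1+(L-1)D_i\le D_{i-1}$ levels below $\nu_{i-1}$. So the walk stays inside $\mathcal T_{i-1}$, and $\mathcal T_i\subseteq\mathcal T_{i-1}$.

The stopping rule gives (6). Lemma B.1 gives (5), because $G_{\nu_i}$ is at least the state of the chosen child and $i\rho\le\varepsilon/2$. This completes the construction. By (7), $v_1\le\dots\le v_V$.

**Every constraint is indispensable.** Consider the $V+1$ sets

$$S_0=\{R_V\le v_V-\lambda_{V+1}\},\qquad S_i=\{G_{\nu_i}\le i\rho\}\quad(1\le i\le V).$$

They are sublevel sets of functions in $\mathcal C$. The sets $S_1,\dots,S_V$ intersect in the nonempty set $K_V$, on which $R_V\ge v_V$. So all $V+1$ sets have no common point.

Fix $1\le i\le V$. We find a point in every set except possibly $S_i$. Let $y$ attain $\Psi_i(\nu_V)$, let $z$ minimize $R_i$ over $K_{i-1}$, and put $x=(1-\rho)y+\rho z$.

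First, $x\in K_{i-1}$, so $x\in S_l$ for $1\le l<i$. Second, for $l>i$,

$$G_{\nu_l}(x)\le G_{\nu_V}(x)\le i\rho+\rho\le l\rho,$$

so $x\in S_l$. Third, $\nu_V\in\mathcal T_i$, so (5) and (6) give

$$R_i(x)\le v_i+\lambda_{i+1}-\rho^2\lambda_i=v_i-3\lambda_{i+1}.$$

Since $R_V-R_i\le\sum_{l>i}\lambda_l\le2\lambda_{i+1}$, we obtain $R_V(x)\le v_i-\lambda_{i+1}\le v_V-\lambda_{V+1}$. Thus $x\in S_0$.

Every $V$ of the sets intersect, while all $V+1$ do not. This contradicts Lemma 4.2. □

### B.2 Proof of Theorem 4.1

**Parameters.** Put

$$\theta=\frac{E\log(T+1)}T,\qquad\varepsilon=6V\theta^{1/(2V)},\qquad D=(6V/\varepsilon)^{2V-2}=\theta^{-1+1/V}.$$

If $\varepsilon>1$, the claim is trivial. Otherwise $\theta<1$ and $T\ge2$, which gives $E\le T\theta$.

**A good expert.** Fix a loss sequence, a partition into $E$ epochs, and a comparator for each epoch. Let $u_t$ be the comparator in round $t$, and set $c_t=\lceil Tf_t(u_t)\rceil/T$.

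Build a list while running Algorithm 1. Call round $t$ a *mistake* if $f_t(x(G))>c_t+\varepsilon$. Assign "reset" to the last round of each epoch, and "cut at $c_t$" to every other mistake.

Within an epoch, the state always vanishes at the comparator. On a mistake, $G'=\max\{G,f_t-c_t\}$ is therefore a state, and $G'(x(G))>\varepsilon$. By Lemma 4.5, it has smaller rank than $G$. Theorem 4.4 then allows at most $D-1$ mistakes per epoch.

The list thus has at most $ED$ instructions. Its expert's total loss exceeds that of the comparators by at most

$$(\varepsilon+1/T)T+E(D-1)\le\varepsilon T+ED.$$

**Aggregation.** There are $T(T+2)$ pairs of a round and an instruction. The number of lists with at most $ED$ instructions is therefore at most $(1+T(T+2))^{ED}=(T+1)^{2ED}$. MW over their experts gives

$$\mathrm{Reg}_T^E\le\varepsilon T+ED+T\sqrt{\theta D}.$$

Here $ED\le T\theta^{1/V}\le T\theta^{1/(2V)}$ and $\sqrt{\theta D}=\theta^{1/(2V)}$. The total is at most $(6V+2)T\theta^{1/(2V)}$, and $6V+2\le7V$. □

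## C PROOFS: LOWER BOUND

Call two actions *mergeable* if some mixture of them with positive weights is dominated by a single action, strictly for at least one loss.

### C.1 Two replacement rules

**Lemma C.1 (Conflicting guesses).** *Incomparable strings $\nu,\nu'$ are mergeable.*

*Proof.* Compare their even mixture with $\omega=\nu\wedge\nu'$.

- If $\mu\preceq\omega$, then $\ell_\mu(\omega)=0$.
- If $\mu$ is incomparable with $\omega$, then it is incomparable with all three strings and has the same common prefix with each. The shortest string, $\omega$, has the smallest loss.
- If $\omega\prec\mu$, then $\mu$ is incomparable with $\nu$ or $\nu'$. The mixture has loss at least $3Q/2$, while $\ell_\mu(\omega)\le Q$.

The last case occurs for $\mu=\nu$ and gives strictness. □

**Lemma C.2 (Nested guesses).** *Let $1\le a<c<b<J$ and $\tau=\alpha(b-c)/(b-a)$. Suppose that*

$$P(c,j)\le\tau P(a,j)+(1-\tau)P(b,j)\quad\text{for all }j>c. \tag{8}$$

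*Then any two nested strings of lengths $a$ and $b$ are mergeable.*

*Proof.* Note that $0<\tau\le1/2$. Let $\nu_a\prec\nu_c\prec\nu_b$ have the indicated lengths. We show that

$$\ell_\mu(\nu_c)\le\tau\ell_\mu(\nu_a)+(1-\tau)\ell_\mu(\nu_b)\quad\text{for every }\mu. \tag{9}$$

If $\mu\preceq\nu_c$, the left side is zero.

If $\nu_c\prec\mu$, put $j=|\mu|$. Then $\ell_\mu(\nu_c)=P(c,j)$, $\ell_\mu(\nu_a)=P(a,j)$, and $\ell_\mu(\nu_b)\ge P(b,j)$. So (9) follows from (8).

Otherwise $\mu$ is incomparable with $\nu_c$. Put $s=|\mu\wedge\nu_c|<c$. The losses of $\nu_c$ and $\nu_b$ are $3Q(c-s)^\alpha$ and $3Q(b-s)^\alpha$, and that of $\nu_a$ is at least $3Q(a-s)_+^\alpha$. With $\xi=(b-s)^{\alpha-1}$, concavity gives

$$(c-s)^\alpha\le(b-s)^\alpha-\alpha(b-c)\xi.$$

Since $\alpha\le1$ and $a<b$, we also have

$$(a-s)_+^\alpha\ge(a-s)\xi=(b-s)^\alpha-(b-a)\xi.$$

As $\tau(b-a)=\alpha(b-c)$, these two inequalities imply (9).

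For strictness, let $\mu$ be the one-bit extension of $\nu_c$ that is not a prefix of $\nu_b$. The left side of (9) is at most $Q$, and the right side is at least $3Q/2$. □

### C.2 Finding an intermediate length

Call a pair of lengths $1\le a<b<J$ *reducible* if (8) holds for some $c$ strictly between them. A *block* of unit $U$ is an open interval $(iNU,(i+1)NU)$ with $i$ an integer.

**Lemma C.3 (Distant lengths).** *If $a<b$ have the same unit $U$ and $b-a\ge5NU$, then they are reducible.*

*Proof.* Let $S$ be the power of $N$ with $5S\le b-a<5NS$. Then $S\ge NU$. The interval $(b-3S,b-S]$ contains two consecutive multiples of $S$. At least one of them, $c$, has unit exactly $S$. By (3) and $N\ge8$,

$$c>a+2S\ge e(a),\qquad e(c)>c+NS>b+5S\ge e(b),\qquad\tau\ge\frac1{5kN}.$$

For $c<j\le e(c)$, we get $P(c,j)\le(5N^2)^\beta\le\tau Q=\tau P(a,j)$. For $j>e(c)$, all three values of $P$ in (8) equal $Q$. □

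**Lemma C.4 (Lengths in one block).** *Let $a<b$ have unit $U$ and lie in the same block of unit $U$. Put $w=\min\{w(a),w(b)\}$. If $b-a\ge322w$, then $a,b$ are reducible.*

*Proof.* All multiples of $U$ in the block have unit $U$ and the same value $e$ of $e(\cdot)$. We will choose $c$ among them. For $j>e$, all three values of $P$ in (8) equal $Q$. It remains to consider $c<j\le e$.

**Case $w=w(a)$.** Let $c$ be the odd multiple of $2w$ in $[a+2w,a+6w)$, so that $w(c)=2w$. Then

$$W(a,j)\ge\frac{(j-a)^2}w\ge\frac{(j-c)^2+4w^2}w=2W(c,j).$$

Also $\tau\ge\alpha/2\ge2^{-\beta}$. Hence $P(c,j)\le2^{-\beta}P(a,j)\le\tau P(a,j)$.

**Case $w=w(b)$.** Let $c$ be the odd multiple of $4w$ in $(b-8w,b)$. It exists because $b$ is an odd multiple of $w$. Then $w(c)=4w$ and $w\le b-c\le7w$. With $y=(j-b)/w$,

$$W(c,j)\le w\Big(4+\frac{(y+7)^2}4\Big).$$

If $y\ge18$, then $y^2-14y-63\ge0$, so the right side is at most $w(1+y^2)/2=W(b,j)/2$. Hence $P(c,j)\le P(b,j)/2\le(1-\tau)P(b,j)$.

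If $y<18$, then $W(c,j)\le161w$. The AM–GM inequality gives $W(a,j)\ge2(j-a)\ge2(c-a)\ge b-a$. Put $r=(b-a)/w\ge322$. Since $2^{\beta-1}\ge256k$ and $b-c\ge w$,

$$\frac{P(c,j)}{P(a,j)}\le\Big(\frac{161}r\Big)^\beta\le\frac{161}r\,2^{1-\beta}\le\frac\alpha r\le\tau.$$

Thus (8) holds in every case. □

### C.3 Proof of Proposition 5.2

Given $x\in\Delta$, choose $y$ to minimize $\sum_\mu\ell_\mu(y)$ over the compact set of distributions that dominate $x$. Its support contains no mergeable pair. Otherwise, replacing a small amount of the pair's mixture would preserve domination and lower the sum.

By Lemma C.1, the support is a chain of strings, so its elements have distinct lengths. By Lemma C.2, no two of these lengths are reducible.

Apart from $0$ and $J$, each length has one of the $k$ units $1,N,\dots,N^{k-1}$. By Lemma C.3, the support lengths of unit $U$ lie in an interval shorter than $5NU$. They therefore meet at most six blocks of unit $U$.

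Within one such block, let $z$ be a support length of unit $U$ with the smallest $w(z)$. All others are multiples of $w(z)$. By Lemma C.4, they lie at distance less than $322\,w(z)$ from $z$. The block thus contains at most $643$ of them, counting $z$.

The support has at most $6\cdot643\,k+2\le4000k$ elements. □

## D PROOFS: RANDOM ORDER

### D.1 Compression

Choose $h_1,\dots,h_r\in\mathcal F$ that span the linear span of $\mathcal F$, and let $R=\sum_ih_i^2\in\mathcal C$. Two minimizers of $R$ over the same convex set agree on every $h_i$, and hence on all of $\mathcal F$.

A *cut* is a constraint $f(x)\le c$ with $f\in\mathcal F$ and $c\in\{0,1/T,\dots,1\}$. For every feasible set of at most $V-1$ cuts, fix one minimizer of $R$ subject to those cuts. For $S\subseteq\mathcal F$ with $|S|\le T$, let $\mathcal N(S)$ collect the minimizers whose cuts use only losses in $S$. The set $\mathcal N(S)$ grows with $S$ and has at most $(T+1)^{2V-2}$ elements.

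**Lemma D.1.** *For every $u\in\mathcal A$, some $y\in\mathcal N(S)$ satisfies $f(y)\le f(u)+1/T$ for all $f\in S$.*

*Proof.* Impose the cuts $f(x)\le\lceil Tf(u)\rceil/T$ for $f\in S$, all of which $u$ satisfies. Let $y^\star$ minimize $R$ subject to them, with value $v$.

Suppose that every subset of at most $V-1$ of these cuts gives a minimum below $v$. Let $v'<v$ be the largest of those minima. The cuts together with $\{R\le v'\}$ then have empty intersection, although any $V$ of them intersect. This contradicts Lemma 4.2.

Hence some subset of at most $V-1$ cuts gives minimum $v$. Its fixed minimizer agrees with $y^\star$ on $\mathcal F$. □

### D.2 Proof of Theorem 6.1

**Upper bound.** In round $t$, play a point of $\mathcal N(\{f_1,\dots,f_{t-1}\})$ with the smallest past loss.

Let $\bar f$ be the average of the multiset, and let $u$ minimize it. The set $\mathcal Z=\mathcal N(\{f_1,\dots,f_T\})\cup\{u\}$ does not depend on the order, and $2|\mathcal Z|\le(T+1)^{2V}$. For an interval $I$ of rounds, put

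$$\delta_I=\max_{z\in\mathcal Z}\Big|\frac1{|I|}\sum_{s\in I}f_s(z)-\bar f(z)\Big|.$$

By Section 2, $\mathbb E\,\delta_I\le\sqrt{V\log(T+1)/|I|}$.

Given the past, $f_t$ is uniform among the remaining losses. For $t\ge2$, Lemma D.1 and the choice of $x_t$ give

$$\mathbb E[f_t(x_t)\mid f_1,\dots,f_{t-1}]\le\bar f(x_t)+\delta_{[t,T]}\le\bar f(u)+\frac1T+2\delta_{[1,t-1]}+\delta_{[t,T]}.$$

Take expectations and sum, using $\sum_{s\le T}s^{-1/2}\le2\sqrt T$. The first round adds at most one.

**Lower bound.** We adapt the construction of Hazan & Kale (2012). Let $n=V-1$ and $\mathcal A=2^{[n]}$. Draw each loss independently and uniformly from the $2n$ functions $\mathbb 1\{i\in S\}$ and $\mathbb 1\{i\notin S\}$. These are submodular, so Proposition 3.2(b) applies.

Every learner has expected loss $T/2$. Let $Z_i$ be the difference between the counts of the two functions for coordinate $i$. The expected regret is then $\frac12\sum_i\mathbb E|Z_i|$.

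For $T\ge n$, we have $\mathbb EZ_i^2=T/n$ and $\mathbb EZ_i^4\le4(T/n)^2$. Hölder's inequality gives

$$\mathbb E|Z_i|\ge\frac{(\mathbb EZ_i^2)^{3/2}}{(\mathbb EZ_i^4)^{1/2}}\ge\frac12\sqrt{T/n}.$$

The expected regret is thus at least $\frac14\sqrt{nT}$. Conditioned on the multiset, the order is uniform, so some multiset attains this bound. □

## E RELATED WORK AND POSITIONING

**Cell-based regret.** Anonymous (2027) separates learning inside a cell from identifying the cell, and poses the question studied here. Assumption 3.1 abstracts that paper's lemma that optimal mixed strategies can be supported on a chain. Li et al. (2026) study regret in terms of vertex counts and the number of changes of an active region. Our bounds place no restriction on how the roundwise minimizers move.

**Helly numbers in online learning.** Hanneke et al. (2021) combine a Helly number with the Littlestone dimension to bound the mistakes of restricted predictors. Raman et al. (2023) use Helly numbers to study their sequential minimax dimension. In both papers, tree depth is a separate parameter. Theorem 4.4 bounds the depth itself. It needs the Helly property for sums and maxima of losses, rather than for the individual losses alone.

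**Compression and sparse equilibria.** Appendix D follows the known links between Helly theorems and generalized linear programming (Amenta, 1994), and between compression and generalization (Littlestone & Warmuth, 1986). In matrix games, low regret for one player yields sparse near-optimal strategies for the other (Freund & Schapire, 1999). Proposition 3.2(d) and Theorem 4.1 go from sparsity to regret: exactly optimal sparse strategies for all offsets yield a no-regret learner.

## F SCOPE SUMMARY

The results concern full-information feedback and a known loss class. The learner of Theorem 4.1 is not computationally efficient. The powers of $E/T$ in (1) differ by a factor $O(\log V)$, and the constants are not optimized. The hard problems satisfy Assumption 3.1 exactly, but they are not submodular problems on the Boolean cube, where square-root regret is achievable (Hazan & Kale, 2012). Theorem 5.1 shows that such rates require structure beyond the size of the cells.
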